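# Asymptotics for weighted empirical processes of long-memory sequences with strongly mixing innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a noncentral limit theorem, in a polynomially weighted sup-norm, for the empirical process of a linear long-memory sequence with dependent innovations. The coefficients are regularly varying with index $-\beta\in(-1,-\frac12)$. The innovations are stationary and centered, have a finite moment of order $p\ge2$, are strongly mixing at rate $k^{-\gamma}$, have absolutely summable covariances, and obey the central limit theorem with positive variance. Their distribution need not be smooth. The theorem holds for every nonnegative weight exponent below an explicit number $\lambda^*(\beta,p,\gamma)$. For all values of the parameters we construct innovations for which it fails at every nonnegative exponent above $\lambda^*$. In particular, the critical mixing exponent for the ordinary sup-norm is $(2\beta-1)/(3-2\beta)$. We give applications to L- and V-statistics.

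*Keywords:* Noncentral limit theorem; Linear long-memory sequence; Strong mixing; Weighted empirical process; Reduction principle; FARIMA–GARCH; L- and V-statistics

## 1. Introduction

The empirical distribution function (DF) of a linear long-memory sequence behaves, to first order, like the marginal DF shifted by the sample mean. Such a reduction principle was found in [11] for functions of Gaussian sequences, and in [14,15,26] for linear sequences. Tail-dependent statistical functionals require it in a weighted sup-norm, with weight $(1+|x|)^\lambda$. Beutner, Wu and Zähle [1, Theorem 2.1] obtained the corresponding noncentral limit theorem (NCLT) for i.i.d. innovations with a moment of order $2+2\lambda$ and a twice differentiable DF whose derivatives satisfy a weighted integrability condition. Weighted expansions of higher order were given in [3], and a weighted sequential result for functions of Gaussian sequences in [7].

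In all these results on linear sequences the innovations are independent. This excludes fractional models with conditionally heteroscedastic or merely uncorrelated errors; see [6] for such models. With dependent innovations the sample mean is well understood [9,20], but we know of no corresponding theorem for the empirical process. The closest result appears to be [12], which treats the sum of a linear long-memory sequence and a weakly dependent Bernoulli shift in the unweighted norm. Weighted empirical processes of mixing *observations* are studied in [8,24], in the short-memory regime with rate $\sqrt n$.

In this article we replace independence by strong mixing at a polynomial rate, together with summable covariances and a nondegenerate central limit theorem (CLT) for the innovations. Under these assumptions we find the critical weight exponent $\lambda^*$ as a function of the memory, the number of moments and the mixing rate. The NCLT holds below $\lambda^*$ (Theorem 2.1) and can fail above it (Theorem 2.3). No smoothness is assumed, and Theorem 2.1 of [1] is a special case. We do not treat the value $\lambda=\lambda^*$ or expansions of higher order.

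Let us briefly describe the method. The arguments of [1,15,26] use that the recent part of the moving average is independent of its remote part and has a smooth DF. Neither fact is available here. We first derive approximate smoothness from the CLT for the innovations. The tool is a recursion for characteristic functions, based on the telescoping device of Tikhomirov [25]. We then decouple the two parts by deleting a block of innovations between them. The deleted block may be correlated with the event that the observation is close to a given level, and this is the main difficulty. We overcome it with several further blocks, at least one of which is small with high probability. The resulting bounds on conditional DFs are summed by a mixingale decomposition in the spirit of [17,19].

## 2. NCLTs based on long-memory sequences with mixing innovations

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of centered random variables. Set $\mathcal F_t:=\sigma(\varepsilon_s:s\le t)$ and

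$$\alpha(k):=\sup\big\{|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]| : A\in\mathcal F_0,\ B\in\sigma(\varepsilon_s:s\ge k)\big\}.$$

We consider

$$X_t:=\sum_{s=0}^\infty a_s\varepsilon_{t-s},\qquad t\in\mathbb Z.$$

Under the assumptions below the series converges in $L^2$. We write $F$ for the DF of $X_0$, and $\hat F_n$ and $\bar X_n$ for the empirical DF and the mean of $X_1,\dots,X_n$.

Let $\phi_\lambda(x):=(1+|x|)^\lambda$ and $\|\psi\|_\lambda:=\sup_x|\psi(x)|\phi_\lambda(x)$. As in [1], $\mathbb D_\lambda$ is the space of càdlàg functions with finite norm $\|\cdot\|_\lambda$, equipped with the $\sigma$-algebra $\mathcal D_\lambda$ generated by the coordinate projections. Its continuous elements form the subspace $\mathbb C_\lambda$.

For $\beta\in(\frac12,1)$, $p\in[2,\infty)$ and $\gamma\in(0,\infty)$ we put $\theta:=\beta-\frac12$, $H:=1-\theta$ and

$$\tau:=\min\Big\{1,\gamma\Big(1-\frac2p\Big)\Big\},\qquad \mu:=\frac\gamma p+(1-\beta)\tau,\qquad \lambda^*:=\frac{H(1+\gamma)-1}{\mu}.\tag{1}$$

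Notice that $\lambda^*>0$ if and only if $\gamma>(2\beta-1)/(3-2\beta)$.

**Theorem 2.1.** *Let $0\le\lambda<\lambda^*$, and assume that*

(a) *$a_s=s^{-\beta}\ell(s)$, $s\in\mathbb N$, with $\ell$ slowly varying at infinity (and thus eventually positive),*

(b) *$\mathbb E[|\varepsilon_0|^p]<\infty$ and $\alpha(k)=O(k^{-\gamma})$,*

(c) *$\sum_k|\mathrm{Cov}(\varepsilon_0,\varepsilon_k)|<\infty$, and $n^{-1/2}\sum_{t=1}^n\varepsilon_t\xrightarrow{d}N(0,\sigma^2)$ for some $\sigma>0$.*

*Then $F$ has a Lebesgue density $f\in\mathbb C_\lambda$, and there are $C,\kappa>0$ such that*

$$\mathbb E\Big[\max_{k\le n}\,k\,\big\|\hat F_k-F+\bar X_kf\big\|_\lambda\Big]\le Cn^{H-\kappa},\qquad n\in\mathbb N.\tag{2}$$

*Moreover, with $r_n:=n^{\beta-1/2}\ell(n)^{-1}$ and $Z$ standard normal,*

$$r_n\big(\hat F_n(\cdot)-F(\cdot)\big)\xrightarrow{d}\sigma c_\beta f(\cdot)Z\quad(\text{in }(\mathbb D_\lambda,\mathcal D_\lambda,\|\cdot\|_\lambda)),\tag{3}$$

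*where*

$$c_\beta^2:=\frac{\int_0^\infty(x+x^2)^{-\beta}\,dx}{(1-\beta)(3-2\beta)}.$$

The proof is given in Appendix A. By the Borel–Cantelli lemma along powers of two, (2) also gives $\|\hat F_n-F+\bar X_nf\|_\lambda=O(n^{-\theta-\kappa/2})$ almost surely.

**Remark 2.2.** (i) If $\alpha(k)$ decays faster than every power, we may let $\gamma\to\infty$, and the theorem applies to all $\lambda<pH$. For $p=2+2\lambda$ we have $pH>1+\lambda$, so Theorem 2.1 of [1] is included. The fraction in the constant $c_{1,\beta}$ is printed upside down there; the constant is computed in Lemma A.7.

(ii) Given (b), assumption (c) holds for every nondegenerate martingale difference sequence [4]. Such innovations are therefore covered in the sup-norm whenever $\gamma>(2\beta-1)/(3-2\beta)$. This permits non-summable mixing coefficients.

(iii) Given (b), assumption (c) also holds if $p>2$, $\gamma>p/(p-2)$ and $\sum_{k\in\mathbb Z}\mathrm{Cov}(\varepsilon_0,\varepsilon_k)>0$; see [16, Theorem 18.5.3]. In this case $\mu<\gamma/2-\theta$, and hence $\lambda^*>2H>1$. □

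The number $\lambda^*$ has a simple meaning. Assumptions (b) and (c) permit an atypical stretch of $k$ innovations about once in $n=k^{1+\gamma}$ observations, and such a stretch can lift $X_t$ to height $k^\mu$. It then contributes $k^{1+\lambda\mu}$ to $n\|\hat F_n-F\|_\lambda$, whereas long memory contributes $n^H$. The next theorem, proved in Appendix B, makes this precise.

**Theorem 2.3.** *Let $(a_s)$ satisfy* (a), *and let $p\in[2,\infty)$ and $\gamma\in(0,\infty)$. There is a strictly stationary centered sequence $(\varepsilon_t)$ satisfying* (b) *and* (c) *such that, for every $\lambda\ge0$ with $\lambda>\lambda^*$, the sequence $r_n\|\hat F_n-F\|_\lambda$ is not bounded in probability. If $p=2$ and $a_s>0$ for all $s\in\mathbb N$, it can be chosen to be a martingale difference sequence.*

Theorem 2.1 carries over to statistical functionals in the manner of [1, Theorems 2.3 and 2.4]. Let $\mathbb F$ be a class of DFs that contains $F$ and all realizations of $\hat F_n$. Let $T:\mathbb F\to\mathbb R$ be such that $T(\hat F_n)$ is measurable. Following [2], $T$ is *quasi-Hadamard differentiable* at $F$ tangentially to $\mathbb C_\lambda\langle\mathbb D_\lambda\rangle$ if there is a continuous map $\dot T:\mathbb C_\lambda\to\mathbb R$ with

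$$h_n^{-1}\big(T(F+h_nv_n)-T(F)\big)\to\dot T(v)$$

whenever $0<h_n\to0$, $v\in\mathbb C_\lambda$, $\|v_n-v\|_\lambda\to0$ and $F+h_nv_n\in\mathbb F$.

**Theorem 2.4.** *Let the assumptions of Theorem 2.1 be fulfilled.*

(i) *If $T$ is quasi-Hadamard differentiable in this sense, then $r_n(T(\hat F_n)-T(F))\xrightarrow{d}\dot T(\sigma c_\beta fZ)$.*

(ii) *If $T(\hat F_n)-T(F)=\Psi(\hat F_n-F)$, where $\Psi:\mathbb D_\lambda\to\mathbb R$ is continuous and positively homogeneous of degree $d$, then $r_n^d(T(\hat F_n)-T(F))\xrightarrow{d}\Psi(\sigma c_\beta fZ)$.*

**Proof.** Put $Z_n:=-r_n\bar X_n$. By (2) and Lemma A.7, $\|r_n(\hat F_n-F)-Z_nf\|_\lambda\to0$ in probability and $Z_n\xrightarrow{d}\sigma c_\beta Z$. The sets $\{zf:|z|\le M\}$ are compact, so the convergence defining $\dot T$, and the continuity of $\Psi$, are uniform at their points. Hence the statistics differ by $o_{\mathbb P}(1)$ from $\dot T(Z_nf)$ and $\Psi(Z_nf)$, respectively. Both are continuous functions of $Z_n$. □

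## 3. Examples

Throughout this section we assume (a)–(c).

### 3.1. L-functionals

Let $\mathcal L(G):=\int x\,dK(G(x))$, where $K$ is a Lipschitz continuous DF on $[0,1]$ with $K(0)=0$. Suppose that $\lambda^*>1$, and fix $\lambda\in(1,\lambda^*)$. For DFs with finite means,

$$|\mathcal L(G_1)-\mathcal L(G_2)|\le\int|K(G_1(x))-K(G_2(x))|\,dx\le C\|G_1-G_2\|_\lambda .$$

By Lemma A.3(i), $\|F(\cdot-w)-F+wf\|_\lambda=o(|w|)$ as $w\to0$. Since $\mathcal L(F(\cdot-w))=\mathcal L(F)+w$, we get from (2) that $\mathcal L(\hat F_n)-\mathcal L(F)=\bar X_n+o_{\mathbb P}(1/r_n)$. Therefore

$$r_n\big(\mathcal L(\hat F_n)-\mathcal L(F)\big)\xrightarrow{d}\sigma c_\beta Z.\tag{4}$$

**Example 3.1** (*Average Value at Risk in FARIMA–GARCH models*). Let $(X_t)$ be a causal FARIMA sequence with $a_s\sim cs^{d-1}$, where $c>0$ and $0<d<\frac12$. Let $(\varepsilon_t)$ be a stationary GARCH(1,1) sequence with finite positive variance, driven by noise with a positive continuous density. It is a geometrically mixing martingale difference sequence [13]. Thus (3) holds for every $\lambda<1+2d$, and (4) holds for the Average Value at Risk at every level. No moment beyond the second is needed. For comparison, the application in [1] requires independent innovations with more than four moments. □

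### 3.2. V-functionals

Let $\mathcal V(G):=\iint g\,dG\,dG$, and set $g_{1,F}:=\int g(\cdot,x)\,dF(x)$ and $g_{2,F}:=\int g(x,\cdot)\,dF(x)$. Suppose that for some $\lambda\in[0,\lambda^*)$ the functional $\mathcal V$ is quasi-Hadamard differentiable with derivative $v\mapsto-\int v\,d(g_{1,F}+g_{2,F})$. Sufficient conditions are listed in [1, Assumption 3.2]. Theorem 2.4(i) then gives

$$r_n\big(\mathcal V(\hat F_n)-\mathcal V(F)\big)\xrightarrow{d}\sigma c_\beta Z\int f\,d(g_{1,F}+g_{2,F}).$$

### 3.3. Degenerate V-functionals

Let $w\ge0$ satisfy $\int w\phi_{-2\lambda}\,dF<\infty$ for some $\lambda\in[0,\lambda^*)$. Theorem 2.4(ii) applies to the weighted Cramér–von Mises statistic and gives

$$r_n^2\int w\,(\hat F_n-F)^2\,dF\xrightarrow{d}\sigma^2c_\beta^2Z^2\int wf^2\,dF.$$

## Appendix A. Proof of Theorem 2.1

We begin with some notation. An estimate containing $\delta$ is asserted for every $\delta>0$. Constants $C$ may depend on $\delta$ and other fixed parameters, but not on $k,m,n,u,x,y$. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions [5, Chapter 1].

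Put $q:=\gamma/\mu$. Then $q=2$ if $p=2$, and $2<q<p$ otherwise. From (1) and $\lambda^*>0$ we get

$$\mu\lambda^*=\gamma H-\theta,\qquad qH=\lambda^*+\theta/\mu,\qquad 1<1/H<\min\{2,\gamma/\theta\}.\tag{5}$$

Define

$$R_{t,m}:=\sum_{s\ge m}a_s\varepsilon_{t-s},\qquad R_m:=R_{0,m},\qquad A_m:=X_0-R_m,\qquad A_\infty:=X_0.$$

Let $F_m$ and $\chi_m$ be the DF and the characteristic function of $A_m$. Summability of the covariances implies

$$\Big\|\sum_sc_s\varepsilon_s\Big\|_{L^2}\le C\Big(\sum_sc_s^2\Big)^{1/2},\qquad\text{and so}\qquad\|R_m\|_{L^2}\le Cm^{-\theta+\delta}.\tag{6}$$

If $U$ and $V$ are complex, bounded by one, and measurable w.r.t. $\mathcal F_t$ and $\sigma(\varepsilon_s:s\ge t+k)$, respectively, then by [16, Theorem 17.2.1]

$$|\mathbb E[UV]-\mathbb E[U]\mathbb E[V]|\le16\,\alpha(k).\tag{7}$$

Conditional DFs are taken right-continuous, so that all suprema below reduce to countable ones. Finally, set

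$$\Delta_m(y):=\mathbb P[X_0\le y|\mathcal F_{-m}]-F(y),\qquad S_k(y):=k\big(\hat F_k(y)-F(y)\big)+f(y)\sum_{t=1}^kX_t,$$

$$M_{k,m}(y):=\sum_{t=1}^k\big(\mathbb 1_{\{X_t\le y\}}-\mathbb P[X_t\le y|\mathcal F_{t-m}]\big).$$

We now prove the theorem using Lemmas A.1–A.7 below. Lemma A.3 provides the density $f\in\mathbb C_\lambda$, Lemma A.5 bounds $\Delta_m$, Lemma A.6 bounds $M_{k,m}$, and Lemma A.7 deals with the partial sums of $(X_t)$. We proceed in three steps.

*Step I.* We show that, for some $\kappa_1>0$,

$$\mathbb E\Big[\max_{k\le n}\sup_{|y|\le8n}|S_k(y)|\Big]\le Cn^{H-\kappa_1}.\tag{8}$$

Let $\kappa_0$ be as in Lemma A.3. Let $Y$ be a grid in $[-8n,8n]$ that contains the end points, has mesh at most $n^{-1/\kappa_0}$, and has at most $Cn^{1+1/\kappa_0}$ points. Since $\hat F_k$ is monotone, $F$ is Lipschitz and $f$ is $\kappa_0$-Hölder, the supremum in (8) exceeds the maximum over $Y$ by at most $C(1+n^{-1}\sum_{t\le n}|X_t|)$. This has bounded expectation.

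Fix $r\in(1/H,\min\{2,\gamma/\theta\})$, and let $\kappa'$ be as in Lemma A.5(i). That lemma and (6) give $\|\sup_y|\Delta_l(y)|\|_{L^r}\le C(l+1)^{-\theta+\delta}$. Choose $\zeta\in(0,1)$ with $(1-\zeta)(\theta+\kappa')>\theta$, and let $m$ be the power of two in $(n^{1-\zeta}/2,n^{1-\zeta}]$. Write

$$S_k(y)=M_{k,m}(y)+\sum_{t=1}^k\big(\mathbb P[X_t\le y|\mathcal F_{t-m}]-F(y)+f(y)R_{t,m}\big)+f(y)\sum_{t=1}^k(X_t-R_{t,m}).$$

Applying Lemmas A.6, A.5(i) and A.7(i) to the three terms, we obtain

$$\mathbb E\Big[\max_{k\le n}\max_{y\in Y}|S_k(y)|\Big]\le Cn^\delta\big(n^{1/r}m^{H-1/r}+nm^{-\theta-\kappa'}+n^{1/2}m^{H-1/2}\big).$$

Each summand in the bracket is bounded by a constant times a power of $n$ with exponent less than $H$. This proves (8).

*Step II.* We show that, for $x\ge8$,

$$\mathbb E\Big[\max_{k\le n}\sup_{|y|\ge x}|S_k(y)|\Big]\le Cn^{H+\delta}x^{-\lambda^*+\delta}.\tag{9}$$

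The term $f(y)\sum_{t\le k}X_t$ satisfies this bound by Lemmas A.3(i) and A.7(i). For the other term, let $d:=\lceil nx^{\lambda^*}\rceil$ and choose $y_i$ with $F(y_i)=i/d$ for $0<i<d$. Now let $Y$ consist of $\pm x$ and those $y_i$ with $|y_i|\ge x$. By monotonicity,

$$\sup_{|y|\ge x}k|\hat F_k(y)-F(y)|\le\max_{y\in Y}k|\hat F_k(y)-F(y)|+x^{-\lambda^*},\qquad k\le n.$$

Let $m$ be the power of two in $(n/2,n]$. Lemma A.6 with $r=1/H$ bounds the expected maximum over $k\le n$ of the first term on the right by

$$Cd^{\,\delta}n^H\sum_{l\in\{0,1,2,4,\dots,m\}}(l+1)^\theta\Big\|\sup_{|y|\ge x}|\Delta_l(y)|\Big\|_{L^{1/H}}+n\,\mathbb E\Big[\sup_{|y|\ge x}|\Delta_m(y)|\Big].$$

Now (9) follows from Lemma A.5(ii).

*Step III.* Choose $\zeta'\in(0,1)$ with $\zeta'\lambda\le\kappa_1/2$. We use (8) for $|y|\le8n^{\zeta'}$, and (9) for each of the ranges $x\le|y|\le2x$ with $x=2^{i+3}n^{\zeta'}$, $i\ge0$. For $\delta<\lambda^*-\lambda$ this gives

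$$\mathbb E\Big[\max_{k\le n}\|S_k\|_\lambda\Big]\le Cn^{H-\kappa_1/2}+Cn^{H+\delta-\zeta'(\lambda^*-\lambda-\delta)}.$$

Taking $\delta$ small proves (2). In particular, $\|r_n(\hat F_n-F)+r_n\bar X_nf\|_\lambda\to0$ in probability. The map $z\mapsto zf$ is continuous from $\mathbb R$ to $\mathbb D_\lambda$, so (3) follows from Lemma A.7(ii) and Slutsky's lemma. It remains to prove the lemmas.

**Lemma A.1.** (i) *For $0<s<q$ we have $\sup_{m\le\infty}\mathbb E[|A_m|^s]<\infty$.*

(ii) *For $m\in\mathbb N$ and $x\ge1$ we have $\mathbb P[|R_m|>x]\le Cm^{-\theta/H+\delta}x^{-\lambda^*/H}$.*

**Proof.** We first show that, for $2<s<q$ and $U:=\sum_{k\le i<k'}a_i\varepsilon_{-i}$ with $k<k'\le2k$,

$$\mathbb E[|U|^s]\le Ck^\delta\big(k^{-\theta s}+k^{\mu s-\gamma}\big).\tag{10}$$

Suppose that $\gamma>p/(p-2)$, so that $\mu=\gamma/p+1-\beta$. We use the following case of [24, Theorem 4.1]. If $2<s<p$ and the centered variables $V_i$ have strong mixing coefficients $O(k^{-\gamma})$ with $\gamma>p/(p-2)$, then

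$$\mathbb E[|V_1+\dots+V_k|^s]\le C\big(k^{s/2}+k^{s-\gamma(1-s/p)}\big)\max_{i\le k}\|V_i\|_{L^p}^s,$$

where $C$ depends only on $s$, $p$ and the bound on the mixing coefficients. Since $|a_i|\le Ck^{-\beta+\delta}$ for $k\le i<2k$, this gives (10).

Suppose next that $\gamma\le p/(p-2)$, so that $1/q=1/p+(1-\beta)(1-2/p)$. By (6) and Minkowski's inequality,

$$\mathbb E[U^2]\le Ck^{-2\theta+\delta},\qquad\mathbb E[|U|^p]\le Ck^{p(1-\beta)+\delta}.$$

The affine function $e(s):=\frac p{p-2}(s/q-1)$ satisfies $e(2)=-2\theta$ and $e(p)=p(1-\beta)$. Hölder's inequality therefore gives $\mathbb E[|U|^s]\le Ck^{e(s)+\delta}$. As $s<q$, we have $e(s)\le\gamma(s/q-1)=\mu s-\gamma$, and (10) follows.

Both exponents in (10) are negative. Summing over dyadic blocks proves (i) for $s>2$, and (6) covers $s\le2$.

For (ii), put $s:=\lambda^*/H$. By (5), $s<q$ and $\mu s-\gamma=-\theta/H$. Note also that $2\theta\ge\theta/H$. If $s>2$, summing (10) over dyadic blocks gives $\mathbb E[|R_m|^s]\le Cm^{-\theta/H+\delta}$, and we apply Markov's inequality. If $s\le2$, we use (6) and Chebyshev's inequality. □

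**Lemma A.2.** *For every $\nu\in(0,\gamma/\theta)$ there is $\eta>0$ such that $|\chi_m(u)|\le C(1+|u|)^{-\nu}$ for all $m\in\mathbb N\cup\{\infty\}$ and $|u|\le m^{\theta+\eta}$.*

**Proof.** Choose $\eta\in(0,\frac13)$ with $\gamma(1-3\eta)/(\theta+\eta)\ge\nu$, and set $N:=\lceil3\gamma/\eta\rceil$. We may assume that $u$ is large and positive. Put

$$k:=\lfloor u^{1/(\theta+\eta)}/3\rfloor,\qquad b:=\lceil(ua_k)^{-2}\rceil=k^{1-2\eta+o(1)},\qquad g:=\lceil k^{1-3\eta}\rceil,\qquad\omega:=k^{-\eta/3}.$$

Then $2Ng\le b=o(k)$. It suffices to show that $|\chi_m(u)|\le Cg^{-\gamma}$ for all $m\ge3k$.

Let $k+b\le M\le3k$ and $M\le m\le\infty$. For $0\le j<N$ define $\xi_j:=A_{M-2jg}-A_{M-(2j+1)g}$, and for $0\le j\le N$ define $\Pi_j:=\prod_{i<j}(1-e^{-\mathrm iu\xi_i})$. By (6),

$$\mathbb E[|1-e^{-\mathrm iu\xi_j}|]\le Cua_k\sqrt g=k^{-\eta/2+o(1)}\le\omega.$$

The blocks of innovations that make up the $\xi_j$ are at distance at least $g$ from each other. So (7) gives $\mathbb E[|\Pi_j|]\le\omega^j+Cg^{-\gamma}$.

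Multiplying the identity $1=\sum_{j<N}e^{-\mathrm iu\xi_j}\Pi_j+\Pi_N$ by $e^{\mathrm iuA_m}$ yields

$$e^{\mathrm iuA_m}=\sum_{j<N}e^{\mathrm iuA_{M-(2j+1)g}}\cdot\big(e^{\mathrm iu(A_m-A_{M-2jg})}\Pi_j\big)+e^{\mathrm iuA_m}\Pi_N .$$

In the $j$th summand, the bracket is $\mathcal F_{-M+2jg}$-measurable, and the first factor depends only on innovations after time $-M+(2j+1)g$. Using (7) and $\omega^N\le g^{-\gamma}$, we get

$$|\chi_m(u)|\le\Big(\big|\mathbb E[e^{\mathrm iu(A_m-A_M)}]\big|+N\omega\Big)\max_{M-b\le M'\le M}|\chi_{M'}(u)|+Cg^{-\gamma}.\tag{11}$$

Now let $k+2b\le m\le3k$ and $M=m-b$. Uniformly in such $m$, the uniform convergence theorem and (6) give

$$\Big\|u(A_m-A_{m-b})-ua_m\sum_{s=m-b}^{m-1}\varepsilon_{-s}\Big\|_{L^2}\to0,\qquad ua_m\sqrt b\in[\tfrac14,2].$$

By the CLT in (c), the large bracket in (11) is at most $e^{-\sigma^2/32}+o(1)$, and hence at most some fixed $\varrho<1$. Thus the numbers $\Phi_i:=\max\{|\chi_m(u)|:k+2ib\le m\le3k\}$ satisfy

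$$\Phi_{i+1}\le\varrho\,\Phi_i+Cg^{-\gamma}.$$

After $\lfloor k/(2b)\rfloor\ge k^\eta$ iterations we obtain $|\chi_m(u)|\le Cg^{-\gamma}$ for $2k\le m\le3k$. One more application of (11), with $M=3k$, extends this to all $m\ge3k$. □

**Lemma A.3.** *The DF $F$ has a density $f$, and for all sufficiently small $\kappa_0\in(0,1)$ the following assertions hold.*

(i) *$f\le C\phi_{-\lambda^*}$, and $f$ is Hölder continuous of order $\kappa_0$.*

(ii) *For $m\in\mathbb N$ and every bounded interval $I$,*
$$\mathbb P[A_m\in I]\le C\big(|I|+m^{-\theta-\kappa_0}\big)\big(1+\mathrm{dist}(0,I)\big)^{-\lambda^*}.$$

(iii) *For $m\in\mathbb N$ and $y,z\in\mathbb R$,*
$$|F_m(y-z)-F_m(y)+f(y)z|\le C\big(m^{-\theta-\kappa_0}+m^{-\kappa_0}|z|+|z|^{1+\kappa_0}\big).$$

**Proof.** We have $q(1-\theta/\gamma)=(\gamma-\theta)/\mu>\lambda^*$. So we can choose $s\in(0,q)$ and $\nu\in(1,\gamma/\theta)$ with $s(1-1/\nu)\ge\lambda^*$. Let $\eta$ be given by Lemma A.2. That lemma with $m=\infty$ and Fourier inversion show that $F$ has a bounded Hölder continuous density $f=:f_\infty$.

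Let $V$ be independent of $(\varepsilon_t)$, with a Schwartz density whose Fourier transform is supported in $[-1,1]$. This density is analytic, so $\mathbb P[|V|\le1]>0$. For finite $m$, put $T:=m^{\theta+\eta}$ and let $f_m$ be the density of $A_m+V/T$. By Lemmas A.1 and A.2, uniformly in $m\le\infty$,

$$|\hat f_m(u)|\le C(1+|u|)^{-\nu},\qquad\int|y|^sf_m(y)\,dy\le C.\tag{12}$$

In particular, the $f_m$ are uniformly bounded.

Let $\psi$ be a Schwartz function with $\hat\psi=1$ on $[-1,1]$, and set $\psi_U:=U\psi(U\cdot)$ for $U\ge1$. The first bound in (12) gives $|f_m-f_m*\psi_U|\le CU^{1-\nu}$. The second gives $|f_m*\psi_U(y)|\le CU|y|^{-s}$ for $|y|\ge1$, on splitting the integral $\int f_m(z)\psi_U(y-z)\,dz$ at $|z|=|y|/2$. With $U=|y|^{s/\nu}$ we obtain $f_m\le C\phi_{-\lambda^*}$ for all $m\le\infty$. This proves (i).

If $A_m\in I$ and $|V|\le1$, then $A_m+V/T$ lies within distance $1/T$ of $I$. So the same bound proves (ii) for $\kappa_0\le\eta$.

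By (ii),

$$\big|F_m(y)-\mathbb P[A_m+V/T\le y]\big|\le\mathbb P\big[|A_m-y|\le|V|/T\big]\le C/T.$$

Further, $|\hat f_m(u)-\hat f(u)|\le C|u|(\|R_m\|_{L^2}+1/T)\le C|u|m^{-\theta/2}$. Combining this with (12), we get for $t\in(0,1)$

$$|\hat f_m(u)-\hat f(u)|\le Cm^{-t\theta/2}(1+|u|)^{t-\nu(1-t)}.$$

For small $t$ the right-hand side is integrable, so $\sup|f_m-f|\le Cm^{-t\theta/2}$. Together with the Hölder continuity of $f$, this proves (iii). □

The next lemma compares a dependence coefficient of the type introduced in [10] with the strong mixing coefficient.

**Lemma A.4.** *If the real random variable $V$ is measurable w.r.t. $\sigma(\varepsilon_s:s\ge t+g)$, where $g\in\mathbb N$, then*

$$\mathbb E\Big[\sup_y\big|\mathbb P[V\le y|\mathcal F_t]-\mathbb P[V\le y]\big|\Big]\le Cg^{-\gamma}\log(2g),$$

*with $C$ not depending on $V$, $t$ or $g$.*

**Proof.** Let $G$ be the DF of $V$, and let $U_0$ be uniform on $(0,1)$ and independent of $(\varepsilon_s)$. Then $U:=G(V-)+U_0(G(V)-G(V-))$ is uniform, and $\{V\le y\}=\{U\le G(y)\}$ almost surely. The Erdős–Turán inequality [18], applied to the conditional law of $U$, bounds the supremum by

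$$C\Big(\frac1T+\sum_{h=1}^T\frac1h\big|\mathbb E[e^{2\pi\mathrm ihU}|\mathcal F_t]\big|\Big)$$

for every $T\in\mathbb N$. Integrating out $U_0$ replaces $e^{2\pi\mathrm ihU}$ by a centered function of $V$ that is bounded by one. By (7), each conditional expectation therefore has $L^1$-norm at most $16\alpha(g)$. Take $T=\lceil g^\gamma\rceil$. □

**Lemma A.5.** (i) *For every $r\in(1/H,\min\{2,\gamma/\theta\})$ there is $\kappa'>0$ such that, for $m\in\mathbb N$,*

$$\Big\|\sup_y|\Delta_m(y)+f(y)R_m|\Big\|_{L^r}\le Cm^{-\theta-\kappa'}.$$

(ii) *For $m\in\mathbb N_0$ and $x\ge8$,*

$$\Big\|\sup_{|y|\ge x}|\Delta_m(y)|\Big\|_{L^{1/H}}\le C(m+1)^{-\theta+\delta}x^{-\lambda^*+\delta}.$$

**Proof.** *Step I (decoupling).* Let $\kappa_0$ be as in Lemma A.3, and let $0<\eta<\min\{\kappa_0,\frac13\}$. Put

$$N:=\lceil2\gamma/\eta\rceil,\qquad g:=\lceil m^{1-3\eta}\rceil,\qquad w:=m^{-\theta-\eta}.$$

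Assume that $m\ge m_*$, where $m_*$ is so large that $(2N+1)g\le m/2$ from there on. For $0\le j\le N$ let $m_j:=m-2jg$, and decompose

$$X_0=B_j+\xi_j+R_{m_j},\qquad B_j:=A_{m_j-g},\qquad\xi_j:=A_{m_j}-A_{m_j-g}.$$

By (6), $\|\xi_j\|_{L^2}\le Cwm^{-\eta/4}$, and so $\mathbb P[|\xi_j|>w]\le Cm^{-\eta/2}$. By (7), the event $\Lambda:=\{\min_{1\le j\le N}|\xi_j|>w\}$ has probability at most $C(m^{-N\eta/2}+g^{-\gamma})\le Cg^{-\gamma}$.

Let $I_j(y)$ be the closed interval with center $y-R_{m_j}$ and radius $|\xi_0|+w$. If exactly one of the events $\{X_0\le y\}$ and $\{B_0+R_m\le y\}$ occurs, then $|X_0-y|\le|\xi_0|$. If in addition $|\xi_j|\le w$, then $B_j\in I_j(y)$. Hence

$$\big|\mathbb 1_{\{X_0\le y\}}-\mathbb 1_{\{B_0\le y-R_m\}}\big|\le\mathbb 1_\Lambda+\sum_{j=1}^N\mathbb 1_{\{B_j\in I_j(y)\}}.\tag{13}$$

The point of this bound is that, for $j\ge1$, the interval $I_j(y)$ is $\mathcal F_{-m_j}$-measurable, whereas $B_j$ depends only on innovations after time $-m_j+g$. Set

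$$D_j:=\sup_z\big|\mathbb P[B_j\le z|\mathcal F_{-m_j}]-\mathbb P[B_j\le z]\big|,\qquad W:=\mathbb 1_\Lambda+2\sum_{j=0}^ND_j.$$

Then $W$ is bounded by a constant, and Lemma A.4 gives

$$\|W\|_{L^s}\le C(g^{-\gamma}\log m)^{1/s},\qquad s\ge1.\tag{14}$$

Let $Q_j(y)$ be the mass that the law of $B_j$ assigns to $I_j(y)$, and let $G:=F_{m-g}$ be the DF of $B_0$. We condition the $j$th summand in (13) first on $\mathcal F_{-m_j}$, and then everything on $\mathcal F_{-m}$. This gives

$$\big|\mathbb P[X_0\le y|\mathcal F_{-m}]-G(y-R_m)\big|\le\mathbb E\Big[W+\sum_{j=1}^NQ_j(y)\,\Big|\,\mathcal F_{-m}\Big].\tag{15}$$

*Step II (proof of* (i)*).* Take $\kappa_0$ so small that $r(1+\kappa_0)\le2$, and $\eta$ so small that $\gamma(1-3\eta)/r>\theta$. Lemma A.3(ii) gives $Q_j(y)\le C(|\xi_0|+w)$. By (15) and Lemma A.3(iii),

$$\sup_y\big|\mathbb P[X_0\le y|\mathcal F_{-m}]-G(y)+f(y)R_m\big|\le C\,\mathbb E\big[W+|\xi_0|+w+m^{-\kappa_0}|R_m|+|R_m|^{1+\kappa_0}\,\big|\,\mathcal F_{-m}\big].$$

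By (6) and (14), the right-hand side has $L^r$-norm at most $Cm^{-\theta-\kappa'}$ for some $\kappa'>0$. Taking expectations and using $\mathbb E[R_m]=0$, we also get $\sup|F-G|\le Cm^{-\theta-\kappa'}$. This proves (i) for $m\ge m_*$. The finitely many remaining $m$ are absorbed in $C$.

*Step III (proof of* (ii)*).* Given $\delta$, take $\eta$ so small that (14) yields $\|W\|_{L^{1/H}}\le Cm^{-\gamma H+\delta}$.

Suppose first that $m<\max\{m_*,x^{1/\mu}\}$. The supremum in (ii) is at most $\mathbb P[|X_0|\ge x|\mathcal F_{-m}]+\mathbb P[|X_0|\ge x]$. By Lemma A.1(i) and (5), its $L^{1/H}$-norm is at most

$$2\,\mathbb P[|X_0|\ge x]^H\le Cx^{-qH+\delta}=Cx^{-\theta/\mu}x^{-\lambda^*+\delta}\le C(m+1)^{-\theta}x^{-\lambda^*+\delta}.$$

Now let $m\ge\max\{m_*,x^{1/\mu}\}$. Let $\Gamma$ be the event that $|R_{m-g}|,|R_{m_0}|,\dots,|R_{m_N}|$ are all at most $x/8$. By Lemma A.1(ii),

$$\|\mathbb 1_{\Gamma^c}\|_{L^{1/H}}\le Cm^{-\theta+\delta}x^{-\lambda^*}.$$

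On $\Gamma$ we have $|\xi_0|=|R_{m-g}-R_m|\le x/4$. Hence, for $|y|\ge x$, the intervals $I_j(y)$ and the interval between $y$ and $y-R_m$ are at distance at least $x/2$ from zero. So (15) and Lemma A.3(ii) give

$$\sup_{|y|\ge x}\big|\mathbb P[X_0\le y|\mathcal F_{-m}]-G(y)\big|\le C\,\mathbb E\big[W+\mathbb 1_{\Gamma^c}+x^{-\lambda^*}(|R_m|+|\xi_0|+w)\,\big|\,\mathcal F_{-m}\big].$$

By (5), $m^{-\gamma H}=m^{-\theta}m^{-\mu\lambda^*}\le m^{-\theta}x^{-\lambda^*}$. Thus the right-hand side has $L^{1/H}$-norm at most $Cm^{-\theta+\delta}x^{-\lambda^*}$. Taking expectations as in Step II lets us replace $G$ by $F$. □

**Lemma A.6.** *Let $r\in(1,2]$, let $m\le n$ be a power of two, and let $Y\subset\mathbb R$ be finite. Then, with $C$ depending only on $r$ and $\delta$,*

$$\mathbb E\Big[\max_{k\le n}\max_{y\in Y}|M_{k,m}(y)|\Big]\le C|Y|^\delta n^{1/r}\sum_{l\in\{0,1,2,4,\dots,m\}}(l+1)^{1-1/r}\Big\|\max_{y\in Y}|\Delta_l(y)|\Big\|_{L^r}.$$

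**Proof.** For $2\le s<\infty$ the space $\ell^s$ is 2-uniformly smooth. By [21] and Doob's inequality, $\ell^s$-valued martingale differences $D_i$ therefore satisfy

$$\mathbb E\Big[\max_k\Big\|\sum_{i\le k}D_i\Big\|_{\ell^s}^r\Big]\le C_{r,s}\sum_i\mathbb E\big[\|D_i\|_{\ell^s}^r\big].$$

We take $s\ge1/\delta$. On $\mathbb R^Y$ the $\ell^s$-norm and the maximum norm then differ by a factor of at most $|Y|^\delta$.

Let $l<l'$ be consecutive members of $\{0,1,2,4,\dots,m\}$, and put $h:=l'-l\le l+1$. Define

$$D_t(y):=\mathbb P[X_t\le y|\mathcal F_{t-l}]-\mathbb P[X_t\le y|\mathcal F_{t-l'}].$$

By stationarity and Jensen's inequality, $\|\max_Y|D_t|\|_{L^r}\le2\|\max_Y|\Delta_l|\|_{L^r}$. As $t$ runs through a residue class modulo $h$, the $D_t$ are martingale differences w.r.t. $(\mathcal F_{t-l})$. There are $h$ classes, each with at most $2n/h$ members in $\{1,\dots,n\}$. Hence

$$\mathbb E\Big[\max_{k\le n}\max_Y\Big|\sum_{t\le k}D_t\Big|\Big]\le C|Y|^\delta\,h\,(n/h)^{1/r}\Big\|\max_Y|\Delta_l|\Big\|_{L^r}.$$

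Since $X_t$ is $\mathcal F_t$-measurable, summing over the pairs $(l,l')$ gives the claim. □

The convergence in the last lemma is of a known type; compare [9,20]. We include a proof under our assumptions.

**Lemma A.7.** (i) *For $1\le m\le n$,*

$$\mathbb E\Big[\max_{k\le n}\Big|\sum_{t=1}^kX_t\Big|\Big]\le Cn^{H+\delta},\qquad\mathbb E\Big[\max_{k\le n}\Big|\sum_{t=1}^k(X_t-R_{t,m})\Big|\Big]\le Cn^{1/2+\delta}m^{H-1/2}.$$

(ii) $r_n\bar X_n\xrightarrow{d}\sigma c_\beta Z$.

**Proof.** Set $a_s:=0$ for $s<0$, and $h_n(v):=(na_n)^{-1}\sum_{t=1}^na_{t-\lceil nv\rceil}$ for large $n$. Then

$$r_n\bar X_n=n^{-1/2}\sum_{i\in\mathbb Z}h_n(i/n)\,\varepsilon_i.$$

By Karamata's theorem and the uniform convergence theorem, $h_n$ converges almost everywhere to $h(v):=\int_0^1(t-v)_+^{-\beta}\,dt$. Karamata's theorem and Potter's bounds give $|h_n|\le C\phi_{-\beta+\delta}$, so $h_n\to h$ in $L^2(\mathbb R)$. Moreover,

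$$\int h^2=\int_0^1\!\!\int_0^1|t-t'|^{1-2\beta}\,dt\,dt'\int_0^\infty(x+x^2)^{-\beta}\,dx=c_\beta^2.$$

Let $\psi$ be a step function with compact support, and consider $n^{-1/2}\sum_i\psi(i/n)\varepsilon_i$. By (6), deleting $\lfloor\sqrt n\rfloor$ summands at the end of each step changes it by $o(1)$ in $L^2$. By (7) the remaining block sums are asymptotically independent, so (c) gives the limit law $N(0,\sigma^2\int\psi^2)$. By (6) again, the $L^2$-distance of this sum from $r_n\bar X_n$ is at most $C\|h-\psi\|_{L^2(\mathbb R)}+o(1)$. Letting $\psi\to h$ proves (ii).

For (i), suppose that a stationary sequence has partial sums of $L^2$-norm at most $K\sqrt k$ for all $k\le n$. Dyadic decomposition of $\{1,\dots,k\}$ then bounds the $L^2$-norm of their maximum by $CK\sqrt n\log(2n)$. For $(X_t)$ we may take $K=Cn^{H-1/2+\delta}$, by (6) and the boundedness of $\int h_k^2$. For $(X_t-R_{t,m})$ we may take $K=C\sum_{s<m}|a_s|\le Cm^{H-1/2+\delta}$. □

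## Appendix B. Proof of Theorem 2.3

We add rare bursts on a sparse sequence of scales to Gaussian white noise. The construction is a discrete relative of the infinite source Poisson model; see [23] for the empirical process of that model. For $\lambda=0$, the exponent $1/(1+\gamma)$ that competes with $H$ is the one in Rio's Marcinkiewicz–Zygmund law for mixing sequences [22].

*Step I (one scale).* Let $l_*\in\mathbb N$ be minimal such that $a_s>0$ for all $s\ge l_*$. Let $k\ge2l_*$ be a power of two, and let $l$ be the smallest power of two with $l\ge\max\{l_*,k^\tau\}$. Then $l$ divides $k$. Put

$$\pi:=k^{-1-\gamma},\qquad y:=\frac{k^{\gamma/p}}{\log k},\qquad x:=\frac{yl}2\min_{l\le s\le3l}a_s=k^{\mu+o(1)}.$$

Take independent Bernoulli($\pi$) variables $J_i$ and standard normal variables $Z_{i,h}$, and define

$$e_t:=y\sum_{s=0}^{k-1}J_{t-s}\,Z_{t-s,\lfloor s/l\rfloor}.$$

Thus $J_i=1$ starts a burst of length $k$ at time $i$, made of $k/l$ constant pieces. The sequence $(e_t)$ is stationary, centered and $k$-dependent, and it has moments of all orders. Constants in this step do not depend on $k$.

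Given $(J_i)$, the variable $e_0$ is normal with variance $y^2L$, where $L$ is binomial with parameters $k$ and $\pi$. Since $k\pi\le1$, we have $\mathbb E[L^{p/2}]\le Ck\pi$. The covariances of $(e_t)$ are nonnegative, and $\tau\le\gamma(1-2/p)$. Hence

$$\|e_0\|_{L^p}\le\frac C{\log k},\qquad\sum_{t\in\mathbb Z}\mathrm{Cov}(e_0,e_t)=y^2\pi kl\le\frac C{(\log k)^2}.\tag{16}$$

The proof of Lemma A.7 shows, using only (a), that $\sum_{i\in\mathbb Z}(\sum_{s=i}^{i+l-1}a_s)^2\le Cl^3a_l^2$. Consequently,

$$\mathbb E\Big[\Big(\sum_sa_se_{-s}\Big)^2\Big]=y^2\pi\,\frac kl\sum_{i\in\mathbb Z}\Big(\sum_{s=i}^{i+l-1}a_s\Big)^2\le Ck^{-\gamma}x^2.\tag{17}$$

*Step II (the innovations).* Let $(e_t^{(0)})$ be i.i.d. standard normal. For $j\ge1$, let $(e_t^{(j)})$ be the sequence of Step I with $k=k_j$, and let $x_j$ be the corresponding $x$. All these sequences are taken independent. Write $X^{(j)}:=\sum_sa_se^{(j)}_{-s}$. Each $X^{(j)}$ has moments of all orders, by Rosenthal's inequality applied within residue classes.

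Starting from $k_0:=1$, choose the powers of two $k_j>k_{j-1}$ successively so large that $x_j\ge1$ and

$$(\log k_j)^{-2}\le4^{-j}k_{j-1}^{-\gamma},\qquad\mathbb P\Big[\Big|\sum_{i<j}X^{(i)}\Big|>x_j/2\Big]\le k_j^{-\gamma}.\tag{18}$$

The second requirement can be met because $x_j$ grows like a positive power of $k_j$.

Set $\varepsilon_t:=\sum_{j\ge0}e_t^{(j)}$. By (16) and (18), the series converges in $L^p$ and the covariances of $(\varepsilon_t)$ are absolutely summable. For each $j_0$, the sum over $j\le j_0$ is finitely dependent and so obeys the CLT. By (16), the remaining terms add to $n^{-1/2}\sum_{t\le n}\varepsilon_t$ a variance that tends to zero as $j_0\to\infty$, uniformly in $n$. So (c) holds with $\sigma\ge1$.

Removing all bursts that start at times $i\le0$ makes $(\varepsilon_t)_{t\ge n}$, $n\ge1$, independent of $\mathcal F_0$. It changes this sequence with probability at most $\sum_{j:k_j>n}k_j^{-\gamma}\le Cn^{-\gamma}$. So (b) holds.

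If $p=2$ and $l_*=1$, then $l=1$ on every scale. The $\varepsilon_t$ are then independent and centered given the Bernoulli variables, and hence form a martingale difference sequence.

*Step III (the lower bound).* By (16)–(18) and Chebyshev's inequality, there is $C_0$ such that, for all $j$,

$$\mathbb P[|X_0|>x_j]\le k_j^{-\gamma}+4x_j^{-2}\sum_{i\ge j}\mathbb E[(X^{(i)})^2]\le C_0k_j^{-\gamma}.$$

Fix a large $j$ and drop it from the notation. Put $n:=\lfloor k^{1+\gamma}/(8C_0)\rfloor$ and $N:=\#\{1\le t\le n:|X_t|>x\}$. Then $\mathbb E[N]\le k/8$.

With probability tending to $1-e^{-1/(8C_0)}$, a burst of scale $j$ starts at some time $i\in[1,n-3k]$. Condition on all Bernoulli variables on all scales, and suppose that this happens. Let $t$ be one of the $k$ times in $[i+2l,i+2l+k)$, and put $h:=\lfloor(t-i)/l\rfloor-2$. The coefficient of $Z_{i,h}$ in $X_t$ is $y$ times a sum of $l$ coefficients $a_s$ with $l\le s\le3l$, so it is at least $2x$.

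Conditionally, $X_t$ is therefore centered normal with standard deviation at least $2x$, and $|X_t|>x$ has conditional probability greater than $\frac12$. The number of exceedances among these $k$ times thus has conditional mean at least $k/2$. It follows that this number is at least $k/4$ with conditional probability at least $\frac13$.

So $\mathbb P[N-\mathbb E[N]\ge k/8]$ is bounded away from zero as $j\to\infty$. On the other hand, $|N-\mathbb E[N]|\le2nx^{-\lambda}\|\hat F_n-F\|_\lambda$. With probability bounded away from zero we therefore have

$$r_n\|\hat F_n-F\|_\lambda\ge\frac{r_nkx^\lambda}{16n}=k^{1+\lambda\mu-H(1+\gamma)+o(1)}=k^{\mu(\lambda-\lambda^*)+o(1)}.$$

For $\lambda>\lambda^*$ the right-hand side tends to infinity. □
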